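\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{ques}{Question}[section]
\newtheorem{clm}{Claim}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hC}{\hat{\mathcal{C}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rpda}{R_{\mathrm{PDA}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The optimal rate of additive rainbow schemes for coded caching with linear delivery}
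\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rainbow framework of Xu, Xu, Ge and Liu, the value of a binary operation on a user and a packet decides whether the user caches the packet. Addition of integers gives a scheme with linear subpacketization and near constant rate. We determine how well the framework can do when the operation is the addition of a finite vector space. We assume that there are at least as many files as users and that the delivery is linear over a field of the same characteristic as the space. If users and packets are both indexed by $\F_2^n$ and the memory ratio is fixed in $(0,1)$, the optimal rate for $K=2^n$ users is $K^{1-h_2(1/4)+o(1)}=K^{0.1887\ldots+o(1)}$, where $h_2$ is the binary entropy function. A placement delivery array (PDA) attains this rate. More generally, we find the exact exponent for two subspaces whose sizes are polynomial in the size of their intersection, over any fixed finite field and for memory ratios at least $K^{-o(1)}$. When the users form a subspace of the packets and the memory ratio is fixed, near constant rate is possible exactly from quadratic subpacketization on. When both are indexed by one abelian group, a PDA of near constant rate and fixed memory ratio exists if and only if the group has rank $o(\log K)$. We also apply the results to distributed computing. The converse uses the polynomial method, and the construction hashes the users and packets into an only rainbow $3$-term arithmetic progressions set.
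\end{abstract}

\section{Introduction}
Coded caching uses the memories of the users to lower the traffic on a shared link. The scheme of Maddah-Ali and Niesen \cite{MN} serves $K$ users at a bounded rate whenever each user stores a fixed fraction of the library. However, it cuts each file into a number of packets $F$ that is exponential in $K$, and much of the later work aims to reduce this subpacketization.

Several combinatorial descriptions have been used for this purpose. Yan et al. introduced the placement delivery array (PDA) \cite{PDA} and related it to strong edge colorings \cite{SEC}. Shangguan et al. \cite{SZG} proved that a PDA with $F=\Theta(K)$ and a fixed memory ratio cannot have bounded rate. Shanmugam et al. \cite{STD} reached the near constant rate $K^{o(1)}$ with $F=K$, using the graphs of Alon, Moitra and Sudakov \cite{AMS}.

Xu, Xu, Ge and Liu \cite{XXGL} proposed the rainbow framework. One chooses a family of users, a family of packets and an operation $\uplus$. User $x$ misses packet $y$ when $x\uplus y$ lies in a chosen set of colored elements, and the colors determine the transmissions. A further step, based on a maximum distance separable (MDS) matrix, may combine different colors. With integer addition and the only rainbow sets of Pach and Tomon \cite{PT}, they obtained $F=K$ and rate $K^{o(1)}$. They stressed that the operation can be chosen freely, and left the search for the best coloring as a combinatorial problem.

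We solve this problem, up to subpolynomial factors, for the addition of vectors over a finite field. This operation already underlies the PDAs based on Hamming distance \cite{WCCLS,WPCWC}. For the binary alphabet and a fixed memory ratio, those arrays have rate at least $K^{1/2-o(1)}$. To our knowledge, it was not known whether a better placement on $\F_2^n$ could give near constant rate.

We prove the following, assuming at least as many files as users.
\begin{enumerate}
\item For the addition of $\F_2^n$ and a fixed memory ratio, the optimal rate of a linear delivery in characteristic $2$ is $K^{0.1887\ldots+o(1)}$. The lower bound holds for every choice of the colored set and covers the MDS step. The upper bound is attained by a PDA. Theorem~\ref{thm:main} gives the exact exponent for $\Z_q^n$ with $q$ any prime power, and it also allows $F\neq K$ and memory ratios that tend to $1$.
\item For the addition of an abelian group of order $K$ and rank $d$, and a fixed memory ratio, the best PDA has rate between $K^{-o(1)}e^{d/8}$ and $K^{o(1)}2^{d}$. For abelian $p$-groups we determine the rate up to a factor $K^{o(1)}$. This identifies the abelian groups that can replace the integers in \cite{XXGL}.
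\item For distributed computing with $K$ nodes, $K$ files, an additive assignment over $\Z_q^n$ with $q$ a prime power, and computation load at least $K^{1-o(1)}$, we find the exponent of the optimal load of a shuffle that is linear in the corresponding characteristic.
\end{enumerate}
These results concern placements of the additive form. They do not bound the rate of arbitrary placements, and the converse does not cover nonlinear delivery.

The closest earlier work is on tri-colored sum-free sets. The polynomial method of Croot, Lev and Pach \cite{CLP} and Ellenberg and Gijswijt \cite{EG} bounds their size \cite{BCC}, and Kleinberg, Sawin and Speyer \cite{KSS}, together with Pebody \cite{Peb}, showed that the bound is tight. We borrow from both sides. The construction in \cite{KSS} uses an exponentially small fraction of the possible sums. A scheme with a small cache must use almost all of them, while keeping every interfering sum inside the cache. This requirement changes the exponent, and we meet it by using an only rainbow set in place of a progression-free set.

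Section~\ref{sec:pre} recalls the two models and the results that we quote. Section~\ref{sec:frame} defines additive schemes and states the theorems. Section~\ref{sec:converse} proves the converse and Section~\ref{sec:new} gives the construction. Section~\ref{sec:groups} treats general abelian groups, Section~\ref{sec:cdc} treats distributed computing, and Section~\ref{sec:end} lists some open problems.

\section{Preliminary}\label{sec:pre}

\subsection{Coded caching}
A server holds $N$ files and is connected to a set $\cA$ of $K$ users by an error-free broadcast link. We assume $N\geq K$. Each file consists of $F$ packets indexed by a set $\cB$. A placement is given by a set $E\subseteq\cA\times\cB$ of \emph{missing pairs}: user $x$ caches packet $y$ of every file exactly when $(x,y)\notin E$. The placement has \emph{memory ratio at most} $\mu$ if every user misses at least $(1-\mu)F$ packets of each file.

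Each user then requests one file and must recover it without error. A delivery is \emph{linear} over a finite field $\F$ if the packets are vectors in $\F^w$ for some $w$ and, for each demand, the broadcast is a linear function of the library. It has rate $R$ if the longest broadcast has $RFw$ symbols.

A set of missing pairs is an \emph{induced matching} if any two distinct members $(x,y)$ and $(x',y')$ satisfy $(x,y')\notin E$ and $(x',y)\notin E$. From the sum of the requested packets in an induced matching, each of its users can decode its own packet. Hence a coloring $\Phi$ of $E$ whose classes are induced matchings gives a delivery of rate $|\Phi|/F$ over every field, where $|\Phi|$ is the number of colors. Such a coloring is a PDA \cite{PDA,SEC}.

\subsection{Distributed computing}
We use the MapReduce model of \cite{LMYA} with $K$ nodes, $K$ output functions and $F$ files. Node $x$ computes the $x$-th function, for which it needs an intermediate value $v_{xy}$ from every file $y$. A node that stores file $y$ knows $v_{x'y}$ for all $x'$. The computation load $r$ is the average number of nodes storing a file. The communication load $L$ is the total size of the messages broadcast by the nodes, divided by the total size of the $KF$ intermediate values. With no restriction on $F$ or on the assignment, the optimal load for an integer $r$ is $L^*=\frac1r(1-\frac rK)$ \cite{LMYA}.

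\subsection{Only rainbow arithmetic progressions set}
A colored set is an \emph{only rainbow $3$-APs set} if every $3$-term arithmetic progression of distinct elements in it receives three distinct colors. Write $[m]=\{1,\ldots,m\}$.

\begin{thm}[{\cite[Theorem 1]{PT}}]\label{thm:PT}
For every $\beta>0$ there is $\alpha<1$ such that, for all sufficiently large $m$, there is an only rainbow $3$-APs set $I\subseteq[m]$ with $|I|\geq m-m^{\alpha}$ and at most $m^{\beta}$ colors.
\end{thm}

\subsection{Entropy and couplings}
Let $q\geq2$ be an integer. We identify $\Z_q$ with $\{0,\ldots,q-1\}$, write $|k|=\sum_ik_i$ for an integer vector $k$, and measure the entropy $H$ in base $q$. For $s\in[0,\frac12]$, let $\psi_s$ be the distribution on $\{0,\ldots,q-1\}$ with $\psi_s(k)$ proportional to $t^k$, where $t\in[0,1]$ is chosen to make the mean $s(q-1)$. Put
\[
h_q(s)=H(\psi_s),\qquad \rho_q=q^{1-h_q(1/4)}.
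\]
The function $h_q$ is continuous and strictly increasing from $0$ to $1$, and $h_2$ is the binary entropy function. The distribution $\psi_s$ has the largest entropy among those with mean at most $s(q-1)$. Moreover,
\begin{equation}\label{eq:gibbs}
q^{h_q(s)}=\inf_{0<t\leq1}t^{-s(q-1)}(1+t+\cdots+t^{q-1}),
\end{equation}
and for $s>0$ the infimum is attained at the parameter of $\psi_s$. In particular,
\begin{equation}\label{eq:count}
\#\{k\in\{0,\ldots,q-1\}^n:|k|\leq s(q-1)n\}\leq q^{h_q(s)n}.
\end{equation}
For example, $\rho_2=3^{3/4}/2=1.139\ldots$ and $\rho_3=1.218\ldots$.

The \emph{type} of a vector is the empirical distribution of its coordinates. There are at most $(n+1)^{q^2}$ joint types of pairs of vectors in $\Z_q^n$. If $a$ has type $\tau$ and $\sigma$ is a joint type with first marginal $\tau$, then \cite[Chapter 2]{CK}
\begin{equation}\label{eq:types}
(n+1)^{-q^2}q^{(H(\sigma)-H(\tau))n}\leq\#\{b:(a,b)\text{ has type }\sigma\}\leq q^{(H(\sigma)-H(\tau))n}.
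\end{equation}

\begin{thm}[{\cite[Theorem 4]{Peb}}]\label{thm:Peb}
Any three nonincreasing probability distributions on $\{0,\ldots,q-1\}$ whose means add up to $q-1$ are the distributions of three random variables whose sum is always $q-1$.
\end{thm}

\section{Rainbow framework with a group operation}\label{sec:frame}

\subsection{Additive schemes}
\begin{dfn}\label{def:add}
Let $P$ be a finite abelian group and let $\cU,\cV$ be nonempty finite sets. Take $\cA=\cU\times P$ and $\cB=\cV\times P$, so that $K=|\cU||P|$ and $F=|\cV||P|$, and define
\[
(u,a)\uplus(v,b)=(u,v,a+b).
\]
An \emph{additive scheme} has the following two phases.
\begin{enumerate}
\item \textbf{Placement phase:} Choose any set $\hC\subseteq\cU\times\cV\times P$. The missing pairs are $E=\{(x,y):x\uplus y\in\hC\}$.
\item \textbf{Delivery phase:} Use any delivery for this placement.
\end{enumerate}
Among the additive schemes with memory ratio at most $\mu$, let $\Rpda(\mu)$ be the least rate of a PDA. For a prime $p$, let $R_p(\mu)$ be the infimum of the rates of linear deliveries over finite fields of characteristic $p$.
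\end{dfn}

Clearly $R_p(\mu)\leq\Rpda(\mu)$ for every $p$. Deleting elements from $\hC$ preserves the PDA property, so the caches can always be made equal in size.

When $|\cU|=|\cV|=1$, the users and packets are both indexed by $P$ and $\uplus$ is the group operation. When $\cA$ and $\cB$ are subspaces of a finite vector space of characteristic $p$ and $\uplus$ is addition, take $P=\cA\cap\cB\cong\Z_p^n$ and let $\cU,\cV$ be complements of $P$ in $\cA,\cB$. Then $\cA+\cB=\cU\oplus\cV\oplus P$, which is again Definition~\ref{def:add}.

\begin{example}\label{ex:small}
Let $\cA=\cB=\F_2^2$ and $\hC=\{01,10\}$. A user misses the two packets of the opposite parity. Giving $(x,y)$ and $(y,x)$ the same color yields four induced matchings, so $(K,F,\mu,R)=(4,4,\frac12,1)$.
\end{example}

\begin{rmk}\label{rmk:mds}
The MDS step of \cite[Section III]{XXGL} multiplies the vector of color sums by an MDS matrix with $m$ rows. Here $m$ is at least the number of sums that any one user cannot compute from its cache. This condition does not involve the field, and MDS matrices of every size exist over large fields of every characteristic. Hence the resulting rate $m/F$ is at least $R_p(\mu)$ for every prime $p$.
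\end{rmk}

\subsection{The optimal rate}
\begin{thm}\label{thm:main}
Fix a power $q$ of a prime $p$, real numbers $\kappa,\lambda\geq0$ and $s\in[0,\frac12]$. Let $n\to\infty$ and
\begin{equation}\label{eq:sizes}
P=\Z_q^n,\qquad|\cU|=q^{\kappa n+o(n)},\qquad|\cV|=q^{\lambda n+o(n)}.
\end{equation}
Suppose that $\mu=\mu(n)\in(0,1)$ satisfies $\mu\geq q^{-o(n)}$ and $1-\mu=q^{(h_q(s)-1)n+o(n)}$. Then both $R_p(\mu)$ and $\Rpda(\mu)$ are of the form
\[
K(1-\mu)\,q^{-\gamma n+o(n)},\qquad\text{where}\quad
\gamma=\max_{\substack{s_1,s_2\in[0,1/2]\\ s_1+s_2=1-s}}\min\{\kappa+h_q(s_1),\ \lambda+h_q(s_2)\}.
\]
\end{thm}

Thus $q^{\gamma n+o(n)}$ is the best coding gain. Every fixed memory ratio corresponds to $s=\frac12$. Taking $\kappa=0$ and using the monotonicity of $h_q$ gives the following.

\begin{cor}\label{cor:fixed}
Fix a power $q$ of a prime $p$, $\mu\in(0,1)$ and $\lambda\geq0$. Let $\cA=P=\Z_q^n$ and $F=K^{1+\lambda+o(1)}$.
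\begin{enumerate}
\item If $\lambda<1$, then $R_p(\mu)$ and $\Rpda(\mu)$ are $K^{1-h_q(\sigma)+o(1)}$, where $\sigma\in[\frac14,\frac12)$ solves $h_q(\sigma)-h_q(\frac12-\sigma)=\lambda$. In particular, both are $\rho_q^{\,n+o(n)}$ when $F=K$.
\item If $\lambda\geq1$, then both are $K^{o(1)}$.
\end{enumerate}
\end{cor}

So if the users form a subspace of the packets, the threshold for near constant rate is quadratic subpacketization. Table~\ref{tab:exp} shows the binary case.

\begin{table}[h]
\caption{Optimal exponents for $\cA=\F_2^n\subseteq\cB$ and a fixed memory ratio, to three decimals}\label{tab:exp}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\log_KF$&$1$&$1.25$&$1.5$&$1.75$&$2$\\
\hline
$\log_KR$&$0.189$&$0.087$&$0.029$&$0.005$&$0$\\
\hline
\end{tabular}
\end{table}

The second theorem allows the group to vary freely.

\begin{thm}\label{thm:groups}
Let $\cA=\cB=G=\Z_{m_1}\times\cdots\times\Z_{m_d}$, where $2\leq m_1\mid m_2\mid\cdots\mid m_d$, and let $\uplus$ be the addition of $G$.
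\begin{enumerate}
\item If $p$ divides $K$ and the Sylow $p$-subgroup of $G$ is $\Z_{q_1}\times\cdots\times\Z_{q_n}$, then for every $\mu\in(0,1)$,
\[
R_p(\mu)\geq\frac{1-\mu}{4}\exp\Big(-\sqrt{2n\ln\tfrac{2}{1-\mu}}\Big)\prod_{i=1}^n\rho_{q_i}.
\]
\item For every $\varepsilon>0$ there is $\delta>0$ such that every $G$ of sufficiently large order $K$ satisfies $\Rpda(K^{-\delta})\leq K^{\varepsilon}\prod_{i=1}^d\rho_{m_i}$.
\end{enumerate}
Consequently, for fixed $\mu\in(0,1)$ and $K\to\infty$,
\[
K^{-o(1)}e^{d/8}\leq\Rpda(\mu)\leq K^{o(1)}2^d,
\]
so $\Rpda(\mu)=K^{o(1)}$ if and only if $d=o(\log K)$. If $G$ is a $p$-group, then $R_p(\mu)$ and $\Rpda(\mu)$ are both $K^{o(1)}\prod_i\rho_{m_i}$.
\end{thm}

\subsection{Existing schemes under this framework}
The new scheme of \cite{XXGL} adds integers, and the non-half-sum disjoint packings of \cite{CWWC} use a cyclic group. These correspond to small rank, where Theorem~\ref{thm:groups} places no polynomial obstacle.

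In \cite{WCCLS,WPCWC}, users and packets are words of length $n$, and the placement depends on their Hamming distance. After replacing the packet $y$ by $-y$, these are additive schemes. For the binary alphabet and $1-\mu=K^{-o(1)}$, almost all missing pairs are at distance $n/2+o(n)$. The formulas in \cite[Table I, Theorem 2 and Corollary 1]{WPCWC} then give rate at least $K^{1/2-o(1)}$. Theorem~\ref{thm:main} lowers the exponent to $0.1887\ldots$ and shows that no additive placement on $\F_2^n$ with binary linear delivery can lower it further.

\section{A converse for linear delivery}\label{sec:converse}
The first lemma is a form of the rank argument used for the Shannon capacity \cite{Hae} and for linear index codes \cite{BBJK}.

\begin{lem}\label{lem:rank}
Let $\Gamma$ be a nonzero $\cA\times\cB$ matrix over $\F$ whose support is contained in $E$. Then every linear delivery over $\F$ satisfies $RF\geq|\supp\Gamma|/\rank\Gamma$.
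\end{lem}
\begin{proof}
Let the users request distinct files. For $(x,y)\in E$, let $W_{xy}\in\F^w$ be packet $y$ of the file requested by $x$, and set all other packets to zero. The broadcast is $\sum_{(x,y)\in E}C_{xy}W_{xy}$, where each $C_{xy}$ is an $S\times w$ matrix and $S\leq RFw$.

Fix $(x,y)\in E$. The packets unknown to user $x$ are the $W_{x'y'}$ with $(x,y')\in E$. When the other packets are zero, the broadcast determines $W_{xy}$. A linear map that is determined by another linear map factors through it linearly. Hence there is a $w\times S$ matrix $D_{xy}$ such that $D_{xy}C_{xy}$ is the identity and
\[
D_{xy}C_{x'y'}=0\quad\text{whenever }(x',y')\in E\setminus\{(x,y)\}\text{ and }(x,y')\in E.
\]
Form the block matrix, indexed by $\supp\Gamma$, whose block in position $((x,y),(x',y'))$ is $\Gamma(x,y')D_{xy}C_{x'y'}$. It is block diagonal and invertible, so its rank is $w|\supp\Gamma|$. Now write $\Gamma(x,y')$ as a sum of $\rank\Gamma$ products $\varphi(x)\varphi'(y')$. Each product contributes the matrix with blocks $(\varphi(x)D_{xy})(\varphi'(y')C_{x'y'})$, which has rank at most $S$. Therefore $w|\supp\Gamma|\leq S\rank\Gamma$.
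\end{proof}

\begin{example}
In Example~\ref{ex:small}, the matrix $\Gamma(x,y)=x_1+x_2+y_1+y_2$ has rank $2$ and $8$ nonzero entries. So the rate $1$ is optimal for that placement among linear deliveries in characteristic $2$.
\end{example}

Every additive placement supports a suitable matrix $\Gamma$. We obtain it from the dimension count of \cite{EG}, the rank bound of \cite{CLP} and the binomial basis of \cite{BCC}.

\begin{lem}\label{lem:poly}
Let $P=\Z_{q_1}\times\cdots\times\Z_{q_n}$, where the $q_i$ are powers of $p$, and let $\cI=\prod_i\{0,\ldots,q_i-1\}$. Let $\cD,\cD_1,\cD_2\subseteq\cI$ with $\cD$ nonempty. Suppose that whenever $j,j'\in\cI$ have their integer sum in $\cD$, we have $j\in\cD_1$ or $j'\in\cD_2$. Then
\[
R_p(\mu)\geq\frac{|\cU|\big((1-\mu)|P|-|\cI\setminus\cD|\big)}{|\cU||\cD_1|+|\cV||\cD_2|}.
\]
\end{lem}
\begin{proof}
We may assume that the numerator is positive. For $k\in\cI$, define $B_k(c)=\prod_i\binom{c_i}{k_i}\bmod p$. By Lucas' theorem this depends only on the residues $c_i\bmod q_i$, so it is a function on $P$. The matrix $(B_k(c))$ is unitriangular, so these functions are linearly independent over every field of characteristic $p$. Vandermonde's identity gives
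\begin{equation}\label{eq:vand}
B_k(a+b)=\sum_{j+j'=k}B_j(a)B_{j'}(b).
\end{equation}

Fix a set $\hC$ with memory ratio at most $\mu$, and put $\hC_{uv}=\{c:(u,v,c)\in\hC\}$. In the span of $\{B_k:k\in\cD\}$, the functions that vanish outside $\hC_{uv}$ form a space of dimension at least $|\hC_{uv}|-|\cI\setminus\cD|$. A space of functions of dimension $m$ takes arbitrary values on some $m$ points. So this space contains a function $\varphi_{uv}$ with at least $|\hC_{uv}|-|\cI\setminus\cD|$ nonzero values. Define
\[
\Gamma((u,a),(v,b))=\varphi_{uv}(a+b).
\]
Its support lies in $E$. Since $|\hC|\geq(1-\mu)|\cU||\cV||P|$, we have
\[
|\supp\Gamma|\geq F|\cU|\big((1-\mu)|P|-|\cI\setminus\cD|\big).
\]
Expand $\Gamma$ by \eqref{eq:vand}. The terms with $j\in\cD_1$ form a matrix whose columns lie in the span of the functions $\mathbf 1_{u=u_0}B_j(a)$, with $u_0\in\cU$ and $j\in\cD_1$. Its rank is at most $|\cU||\cD_1|$. All remaining terms have $j'\in\cD_2$, and in the same way they contribute rank at most $|\cV||\cD_2|$. Lemma~\ref{lem:rank} completes the proof.
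\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Write $h=h_q$. Taking $\cD=\cI$, one of $\cD_1,\cD_2$ equal to $\cI$ and the other empty, we get $R_p(\mu)\geq K(1-\mu)/\min\{K,F\}$. This settles the case $\gamma=1+\min\{\kappa,\lambda\}$.

Suppose that $\gamma<1+\min\{\kappa,\lambda\}$, and let $(s_1,s_2)$ attain $\gamma$. If $\kappa+h(s_1)<\lambda+h(s_2)$, then $s_1<\frac12$, and hence $s_2=1-s-s_1>0$. Increasing $s_1$ and decreasing $s_2$ slightly would then increase the minimum. The reverse inequality is excluded in the same way. Thus
\[
\kappa+h(s_1)=\lambda+h(s_2)=\gamma.
\]
It follows that $s_1,s_2<\frac12$ and $s>0$.

Put $\cI_\sigma=\{k\in\cI:|k|\leq\sigma(q-1)n\}$. For a small fixed $\varepsilon>0$, take
\[
\cD=\cI_{1-s+\varepsilon},\qquad\cD_1=\cI_{s_1+\varepsilon},\qquad\cD_2=\cI_{s_2}.
\]
These sets satisfy the hypothesis of Lemma~\ref{lem:poly}. The reflection $k_i\mapsto q-1-k_i$ sends $\cI\setminus\cD$ into $\cI_{s-\varepsilon}$. By \eqref{eq:count}, for large $n$,
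\[
|\cI\setminus\cD|\leq q^{h(s-\varepsilon)n}\leq\tfrac12(1-\mu)q^n.
\]
Bounding $|\cD_1|$ and $|\cD_2|$ by \eqref{eq:count} as well, we obtain
\[
R_p(\mu)\geq K(1-\mu)\,q^{-(\kappa+h(s_1+\varepsilon))n-o(n)}.
\]
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\section{New rainbow schemes for coded caching}\label{sec:new}
In this section $q\geq2$ is any integer and $P=\Z_q^n$. If $a+b=c$ in $P$, then the sum of $a$ and $b$ as integer vectors is $c+qe$ for a unique $e\in\{0,1\}^n$. We call $e$ the \emph{carry vector} of $(a,b)$.

The construction has two parts. We first restrict the types of $a$, $b$ and $a+b$ so that few carry vectors can occur. A hash to the integers then respects addition up to a short list of errors, and an only rainbow set is dense enough to absorb all of them.

\subsection{Hashing into an only rainbow set}
The linear hash and the removal of collisions below follow \cite{CW,KSS}. The coloring of the hash values is the one used for integers in \cite{PT,XXGL}.

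\begin{lem}\label{lem:hash}
Let $X,Y,Z\subseteq P$, let $Z_0\subseteq Z$ be nonempty, and put $\cT=\{(a,b)\in X\times Y:a+b\in Z\}$. Suppose that
\begin{enumerate}
\item each $a$ is the first entry of at most $\Delta_1$ pairs of $\cT$, and each $b$ is the second entry of at most $\Delta_2$ pairs;
\item each $c\in Z_0$ is the sum of at least $\Delta_3>0$ pairs of $\cT$;
\item the carry vectors of all pairs of $\cT$ lie in a set $\cJ$.
\end{enumerate}
Let $\alpha,\beta$ be as in Theorem~\ref{thm:PT}, and let $\ell>q$ be a prime such that the theorem applies with $m=2\ell$. Put
\[
\theta=\frac{|\cJ|(2\ell)^\alpha+2|\cV|\Delta_1+4|\cU|\Delta_2}{\ell}.
\]
Then there is an additive placement in which every user misses at least $(1-2\theta)|\cV||Z_0|$ packets, and a PDA for it with at most $3(2\ell)^{1+\beta}q^n\ln(2KF)/\Delta_3$ colors.
\end{lem}
\begin{proof}
Let $I\subseteq[2\ell]$ and its coloring $\chi$ be given by Theorem~\ref{thm:PT}. Call a residue modulo $\ell$ \emph{bad} if it is congruent to an element of $[2\ell]\setminus I$. There are at most $(2\ell)^\alpha$ bad residues.

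\emph{The placement.} Start with a set $\cU'$ of size $2|\cU|$. Choose $z\in\Z_\ell^n$ and residues $\xi_u,\zeta_v\in\Z_\ell$, for $u\in\cU'$ and $v\in\cV$, independently and uniformly. Define $f(u,a),g(v,b)\in[\ell]$ by
\[
f(u,a)\equiv\xi_u+\langle z,a\rangle,\qquad g(v,b)\equiv\zeta_v+\langle z,b\rangle\pmod\ell,
\]
where $a$ and $b$ are read as integer vectors. Call $(u,v,c)$ \emph{safe} if none of the residues $\xi_u+\zeta_v+\langle z,c+qe\rangle$ with $e\in\cJ$ is bad. Each of these residues is uniform, so a triple is unsafe with probability at most $|\cJ|(2\ell)^\alpha/\ell$. By condition 3),
\begin{equation}\label{eq:safe}
(a,b)\in\cT\text{ and }(u,v,a+b)\text{ safe}\quad\Longrightarrow\quad f(u,a)+g(v,b)\in I.
\end{equation}

For $(a,b)\in\cT$, call the pair $((u,a),(v,b))$ \emph{isolated} if both of the following hold:
\begin{itemize}
\item there is no $(v',b')\neq(v,b)$ with $(a,b')\in\cT$ and $g(v',b')=g(v,b)$;
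\item there is no $(u',a')\neq(u,a)$ with $(a',b)\in\cT$ and $f(u',a')=f(u,a)$.
\end{itemize}
As $\ell>q$ is prime, two distinct arguments of $f$, or of $g$, collide with probability $1/\ell$. So a pair fails to be isolated with probability at most $(|\cV|\Delta_1+2|\cU|\Delta_2)/\ell$.

For $c\in Z_0$, call $(u,v,c)$ \emph{good} if it is safe and $((u,a),(v,b))$ is isolated for at least half of the pairs $(a,b)\in\cT$ with sum $c$. By Markov's inequality, a triple fails to be good with probability at most $\theta$. Fix a choice of $z,\xi,\zeta$ for which the proportion of such failures in $\cU'\times\cV\times Z_0$ is at most $\theta$. For at least half of the elements $u\in\cU'$, the proportion of failures in $\{u\}\times\cV\times Z_0$ is at most $2\theta$. Take $\cU$ among these elements, and let $\hC$ be the set of good triples with $u\in\cU$. Every user then misses at least $(1-2\theta)|\cV||Z_0|$ packets.

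\emph{The delivery.} Let $E_0\subseteq E$ be the set of isolated missing pairs. By \eqref{eq:safe}, we can color $(x,y)\in E_0$ by
\[
\Psi(x,y)=\big(f(x)-g(y),\ \chi(f(x)+g(y))\big).
\]
This uses at most $(2\ell)^{1+\beta}$ colors.

\begin{clm}\label{clm:induced}
Every color class of $\Psi$ is an induced matching with respect to the whole set $E$.
\end{clm}
\begin{proof}[Proof of Claim~\ref{clm:induced}]
Suppose that $(x,y)$ and $(x',y')$ have the same color and that $(x,y')\in E$. Write $x=(u,a)$ and $y'=(v',b')$. Then $a\in X$, $b'\in Y$ and $a+b'\in Z_0$, so $(a,b')\in\cT$. Since $(u,v',a+b')$ is safe, \eqref{eq:safe} gives $f(x)+g(y')\in I$. From $f(x)-g(y)=f(x')-g(y')$ we get
\[
2\big(f(x)+g(y')\big)=\big(f(x)+g(y)\big)+\big(f(x')+g(y')\big).
\]
The two sums on the right have the same color under $\chi$, and their midpoint is in $I$. They must therefore be equal. Hence $f(x)=f(x')$ and $g(y)=g(y')$. As $(a,b')\in\cT$, the isolation of $(x,y)$ forces $y'=y$, and the isolation of $(x',y')$ forces $x=x'$. So the two pairs coincide.
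\end{proof}

For $t\in P$, the translation $((u,a),(v,b))\mapsto((u,a+t),(v,b-t))$ permutes the users and the packets and preserves $E$. It therefore maps induced matchings to induced matchings. Choose a class of $\Psi$ and an element $t$ uniformly at random, and translate the class by $t$. A given pair of $E$ shares its value under $\uplus$ with at least $\Delta_3/2$ pairs of $E_0$. Each of these is moved to the given pair by exactly one $t$, and these values of $t$ are distinct. So the given pair is covered with probability at least
\[
\frac{\Delta_3}{2(2\ell)^{1+\beta}q^n}.
\]
By a union bound, some $\lceil2(2\ell)^{1+\beta}q^n\ln(2KF)/\Delta_3\rceil$ translated classes cover $E$. Color each pair by the first of them that covers it. Since $\Delta_3\leq q^n$, the number of colors is within the stated bound.
\end{proof}

\subsection{Choosing the types}
\begin{example}
Let $q=2$ and $|\cU|=|\cV|=1$. Take for $X$ and $Y$ the vectors of weight about $n/4$, and for $Z$ those of weight about $n/2$, which make up almost all of $P$. A pair in $\cT$ has nearly disjoint supports, so there are few carry vectors. Up to small errors in the exponents, $\Delta_1=\Delta_2=2^{(3/2-h_2(1/4))n}$ and $\Delta_3=2^{n/2}$. With $\ell$ slightly larger than $\Delta_1$, the rate is about $\ell/\Delta_3=2^{(1-h_2(1/4))n}$.
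\end{example}

We now make this precise in general.

\begin{lem}\label{lem:scheme}
Fix an integer $q\geq2$, real numbers $\kappa,\lambda\geq0$ and $\varepsilon>0$, and $s_1,s_2,s_3\in[0,\frac12]$ with $s_1+s_2+s_3=1$. Put $\gamma_0=\min\{\kappa+h_q(s_1),\lambda+h_q(s_2)\}$ and assume \eqref{eq:sizes}. For all large $n$ there is an additive scheme with a PDA of rate at most $q^{(\kappa+h_q(s_3)-\gamma_0+5\varepsilon)n}$, in which every user misses at least $|\cV|q^{h_q(s_3)n-o(n)}$ packets. If $s_3=\frac12$, its memory ratio is at most $q^{-\delta n}$ for a constant $\delta>0$.
\end{lem}
\begin{proof}
Write $h=h_q$ and assume $\varepsilon<\frac13$. Put $\beta=\varepsilon/(3+\kappa+\lambda)$, and let $\alpha<1$ be given by Theorem~\ref{thm:PT}. Define
\[
\pi_1=\psi_{s_1},\qquad\pi_2=\psi_{s_2},\qquad\pi_3(k)=\psi_{s_3}(q-1-k).
\]
For $\eta\geq0$, let $\cP_\eta$ be the set of distributions on $\Z_q^2$ under which the first coordinate, the second coordinate and their sum in $\Z_q$ have distributions within $\ell_1$-distance $\eta$ of $\pi_1,\pi_2,\pi_3$, respectively. By Theorem~\ref{thm:Peb}, $\cP_0$ is nonempty. Let $\pi\in\cP_0$ have the largest entropy, and call this entropy $H^*$. By compactness, the largest entropy in $\cP_\eta$ tends to $H^*$ as $\eta\to0$.

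Fix $\eta>0$, small enough in terms of the constants chosen so far. Let $X,Y,Z$ consist of the vectors whose types are within $\eta$ of $\pi_1,\pi_2,\pi_3$, respectively. Let $Z_0$ consist of those whose types are within $\eta/2$ of $\pi_3$. Then $(a,b)\in\cT$ exactly when its joint type is in $\cP_\eta$. We check the three conditions of Lemma~\ref{lem:hash} for large $n$.

1) Summing the upper bound in \eqref{eq:types} over the joint types in $\cP_\eta$ and using the continuity of entropy, we may take
\[
\Delta_1=q^{(H^*-h(s_1)+\varepsilon)n},\qquad\Delta_2=q^{(H^*-h(s_2)+\varepsilon)n}.
\]

2) Let $c\in Z_0$ have type $\tau$. For each $k\in\Z_q$, distribute the $n\tau(k)$ coordinates where $c$ equals $k$ among the $q$ pairs with sum $k$. Use the proportions of $\pi$ conditioned on this sum, rounding each count by less than one; if $\pi_3(k)=0$, use any proportions. This gives a joint type $\sigma$ with $\|\sigma-\pi\|_1\leq\eta/2+q^2/n$, so $\sigma\in\cP_\eta$. The map $(a,b)\mapsto(a+b,a)$ is a bijection of $\Z_q^2$. Hence the lower bound in \eqref{eq:types} counts the pairs of type $\sigma$ with sum $c$, and we may take
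\[
\Delta_3=q^{(H^*-h(s_3)-\varepsilon)n}.
\]

3) The means of $\pi_1$ and $\pi_2$ add up to the mean of $\pi_3$. So if $(a,b)\in\cT$ has sum $c$ and carry vector $e$, then
\[
q|e|=|a|+|b|-|c|\leq3(q-1)\eta n.
\]
Let $\cJ$ be the set of binary vectors of weight at most $3\eta n$. Since $\eta$ is small,
\[
|\cJ|\leq2^{h_2(3\eta)n}\leq q^{(1-\alpha)\varepsilon n}.
\]

Now put $\ell_0=q^{(\kappa+\lambda+H^*-\gamma_0+2\varepsilon)n}$ and choose a prime $\ell\in[\ell_0,2\ell_0]$. Since $h(s_1)\leq H^*\leq2$ and $0\leq\gamma_0\leq\kappa+h(s_1)$, we have
\[
q^{2\varepsilon n}\leq2\ell\leq q^{(3+\kappa+\lambda)n}.
\]
Thus $(2\ell)^\beta\leq q^{\varepsilon n}$ and $|\cJ|(2\ell)^\alpha/\ell\leq2q^{-(1-\alpha)\varepsilon n}$. By the definition of $\gamma_0$, both $|\cV|\Delta_1/\ell$ and $|\cU|\Delta_2/\ell$ are at most $q^{-\varepsilon n+o(n)}$. So $\theta$ is exponentially small in $n$. As $F=q^{(1+\lambda)n+o(n)}$, the scheme given by Lemma~\ref{lem:hash} has rate at most
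\[
\frac{3(2\ell)^{1+\beta}q^n\ln(2KF)}{\Delta_3F}\leq q^{(\kappa+h(s_3)-\gamma_0+4\varepsilon)n+o(n)}.
\]

Finally, $Z_0$ contains all vectors of some type within $O(1/n)$ of $\pi_3$, so $|Z_0|\geq q^{h(s_3)n-o(n)}$. If $s_3=\frac12$, then $\pi_3$ is uniform, and by Hoeffding's inequality $Z_0$ contains all but an exponentially small fraction of $P$. Both statements about the missing packets follow.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Note that $K(1-\mu)=q^{(\kappa+h_q(s))n+o(n)}$. Let $(s_1,s_2)$ attain $\gamma$.

If $s=\frac12$, apply Lemma~\ref{lem:scheme} with $s_3=\frac12$. The memory ratio is at most $q^{-\delta n}\leq\mu$ for large $n$, and letting $\varepsilon\to0$ gives the required rate.

If $s<\frac12$, take $s_3=s+\varepsilon<\frac12$ and decrease the larger of $s_1,s_2$ by $\varepsilon$. Since $h_q(s_3)>h_q(s)$, every user misses at least $(1-\mu)F$ packets for large $n$. The result follows from the continuity of $h_q$ on letting $\varepsilon\to0$.
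\end{proof}

\section{Schemes over general abelian groups}\label{sec:groups}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
1) Write $G=G'\times P$, where $P$ is the Sylow $p$-subgroup. An additive placement over $G$ is also one over $P$, with $\cU=\cV=G'$. So Lemma~\ref{lem:poly} applies.

Let $t_i\in(0,1)$ be the parameter of $\psi_{1/4}$ for the alphabet size $q_i$, and put $\omega_i=-\ln t_i$. The mean $(q_i-1)/4$ is at most the mean $t_i/(1-t_i)$ of the untruncated geometric distribution. Hence $\omega_i\leq1/t_i-1\leq4/(q_i-1)$. Put
\[
\deg k=\sum_i\omega_ik_i,\qquad\Lambda=\sum_i\omega_i(q_i-1),\qquad\vartheta=\sqrt{2n\ln\tfrac2{1-\mu}},
\]
and take
\[
\cD=\{k:\deg k\leq\Lambda/2+2\vartheta\},\qquad\cD_1=\cD_2=\{k:\deg k\leq\Lambda/4+\vartheta\}.
\]
For a uniform $k\in\cI$, the degree has mean $\Lambda/2$ and is a sum of $n$ independent terms in $[0,4]$. Hoeffding's inequality gives
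\[
|\cI\setminus\cD|\leq e^{-\vartheta^2/(2n)}|P|=\tfrac12(1-\mu)|P|.
\]
By \eqref{eq:gibbs},
\[
|\cD_1|\leq\sum_{k\in\cI}e^{\Lambda/4+\vartheta-\deg k}=e^{\vartheta}|P|\prod_i\rho_{q_i}^{-1}.
\]
Substituting these estimates into Lemma~\ref{lem:poly} proves 1).

2) We use two observations. First, additive schemes multiply. Given PDAs over several groups, take the product of the sets $\hC$ and color a pair by the list of its colors in the factors. Two distinct pairs of the same color differ in some factor, and there both cross pairs are cached. So this is a PDA. The rates multiply, and the memory ratio is at most the sum of the memory ratios.

Second, a product $G_0$ of $d_0$ cyclic groups of sufficiently large total order has a PDA with rate at most $2^{d_0}|G_0|^{\varepsilon}$ and memory ratio at most $|G_0|^{\alpha-1}$. Here $\alpha$ is given by Theorem~\ref{thm:PT} for $\beta=\varepsilon$. To see this, identify $G_0$ with a box of nonnegative integer vectors. Let $\nu:G_0\to[|G_0|]$ be the mixed radix numbering, which is an affine function on the box. Take $\hC=\nu^{-1}(I)$ for the only rainbow set $I\subseteq[|G_0|]$. A pair with sum $c\in\hC$ can be written uniquely as $(\lfloor c/2\rfloor+t,\lceil c/2\rceil-t)$ with $t\in G_0$, where rounding is coordinatewise. Give it the color
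\[
(t,\ c\bmod2,\ \chi(\nu(c))).
\]
If two distinct pairs with sums $c,c'$ have the same color, then $c\neq c'$, and both cross pairs have sum $(c+c')/2$. The number of this element is the midpoint of $\nu(c)$ and $\nu(c')$, so it is not in $I$. This proves the second observation.

Choose an integer $m_0$ with $m_0^\varepsilon\geq2$. Write $G=G_0\times G_2\times\cdots\times G_{m_0}$, where $G_m=\Z_m^{n_m}$ collects the factors of order $m$, and $G_0$ collects the $d_0$ factors of order greater than $m_0$. Then $2^{d_0}\leq K^\varepsilon$.

On each of these $m_0$ groups that has order less than $K^{\varepsilon/m_0}$, cache nothing and send every packet separately. These groups contribute a factor at most $K^\varepsilon$ to the rate. On each remaining $G_m$ with $m\geq2$, use Lemma~\ref{lem:scheme} with $|\cU|=|\cV|=1$ and $(s_1,s_2,s_3)=(\frac14,\frac14,\frac12)$, which gives rate at most $\rho_m^{n_m}|G_m|^{5\varepsilon}$. If $G_0$ remains, use the second observation on it. The product has rate at most $K^{7\varepsilon}\prod_i\rho_{m_i}$. Its memory ratio is at most $K^{-\delta}$ for some $\delta=\delta(\varepsilon)>0$ and all large $K$. Rescaling $\varepsilon$ proves 2).

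For the last assertions we show that
\[
e^{1/8}\leq\rho_q\leq2\qquad\text{for all }q\geq2.
\]
Taking $t=e^{-1/(q-1)}$ in \eqref{eq:gibbs} and applying Hoeffding's lemma gives $q^{h_q(1/4)}\leq qe^{-1/4+1/8}$. On the other hand, the uniform distribution on $\{0,\ldots,\lfloor(q-1)/2\rfloor\}$ has mean at most $(q-1)/4$, so $q^{h_q(1/4)}\geq q/2$. Now apply 1) with a prime $p$ dividing $m_1$, for which $n=d$. Since $d\leq\log_2K$, the factor $e^{-\vartheta}$ is $K^{-o(1)}$ for fixed $\mu$. Together with 2), this proves the remaining statements.
\end{proof}

\begin{rmk}
Let $q$ be an odd prime power, and let $A\subseteq\Z_q^n$ be an only rainbow $3$-APs set of density bounded away from zero, with coloring $\chi$. The midpoint identity in Claim~\ref{clm:induced} shows that $(x-y,\chi(x+y))$ is a PDA for $\hC=A$, and its rate is at most the number of colors of $\chi$. So $\chi$ has at least $\rho_q^{\,n}e^{-O(\sqrt n)}$ colors. For $q=3$ this is about $1.218^n$. Applying the cap set bound \cite{EG} to each color class gives only about $1.089^n$.
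\end{rmk}

\section{Application to distributed computing}\label{sec:cdc}
Index both the nodes and the files by $\Z_q^n$. In an \emph{additive assignment}, node $x$ stores file $y$ exactly when $x+y\notin\hC$, so the computation load is $r=K-|\hC|$. A shuffle is \emph{linear} over $\F$ if the intermediate values are vectors over $\F$ and every node sends a linear function of the values that it knows.

\begin{thm}\label{thm:cdc}
Fix a power $q$ of a prime $p$ and $s\in[0,\frac12]$. Let $K=q^n\to\infty$, and let $r$ be an integer with $K^{1-o(1)}\leq r<K$ and $K-r=K^{h_q(s)+o(1)}$. Over all additive assignments with computation load $r$ and all linear shuffles in characteristic $p$, the optimal communication load is
\[
L=L^*\cdot K^{1-h_q((1-s)/2)+o(1)}.
\]
\end{thm}
\begin{proof}
Put $\mu=r/K$. The messages of a linear shuffle together form a linear delivery for distinct demands, in which $v_{xy}$ plays the role of $W_{xy}$. The converse in Section~\ref{sec:converse} uses only such demands. So its lower bound on the rate applies to $KL$.

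Conversely, take an optimal PDA and delete elements of $\hC$ until $|\hC|=K-r$. We turn each color class into at most two messages; conversions of this kind are standard, see \cite[Section VI]{XXGL}. If the class is a single pair, any node that stores the file sends the value. Otherwise, fix a pair $(x,y)$ in the class. Node $x$ stores the files of all other pairs and sends the sum of their values. The node of any other pair stores file $y$ and sends $v_{xy}$. Every node in the class can then decode, so $KL\leq2\Rpda(\mu)$.

Theorem~\ref{thm:main} with $\kappa=\lambda=0$ now gives $L=(1-\mu)K^{-h_q((1-s)/2)+o(1)}$. Dividing by $L^*=(1-\mu)/r$ completes the proof.
\end{proof}

For example, if $r/K$ is fixed in $(0,1)$, then the best binary linear shuffle for an additive assignment over $\F_2^n$ exceeds $L^*$ by the factor $K^{0.1887\ldots+o(1)}$.

\section{Conclusion}\label{sec:end}
We determined the optimal exponent of the rainbow framework for addition in $\Z_q^n$, where $q$ is a prime power, the memory ratio is not polynomially small, and the delivery is linear in the corresponding characteristic. In this range a PDA is optimal up to a subpolynomial factor, so the MDS step cannot improve the exponent. For the addition of one abelian group at a fixed memory ratio, the rank decides whether a PDA of near constant rate exists.

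The converse depends on the characteristic of the delivery, while the construction does not.
\begin{ques}
Can an additive placement on $\F_2^n$ with a fixed memory ratio have rate exponent below $1-h_2(1/4)$, using a nonlinear delivery or a linear delivery in odd characteristic?
\end{ques}

Our bounds also leave two cases undetermined for PDAs.
\begin{ques}
What is the exponent of $\Rpda(\mu)$ for $\F_2^n$ when $\mu=K^{-\varepsilon}$ with $\varepsilon>0$ fixed? What is it for $\Z_6^n$ when $\mu$ is fixed?
\end{ques}

\end{document}
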